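# Cross-Validated Causal Inference with Arbitrary Observational Losses: Sharp Robustness Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validated causal inference (CVCI), due to Yang, Lin, Athey, Jordan and Imbens, estimates a treatment effect by minimizing a weighted sum of an experimental and an observational loss. The weight is tuned on $K$ experimental folds. The known error bound requires a smooth, strongly convex observational loss on a bounded parameter space. We remove these conditions. When the experimental estimator is an average, CVCI lies within $2\sqrt2-1$ estimated standard errors of it, for every dataset, every $K$ and every observational loss. This constant is best possible. For asymptotically linear estimators on $N$ experimental units, the squared error is of order at most $\log(1/\delta)/N+K^2/N^2$ with probability $1-\delta$. Nonconvex losses add a polynomially small failure probability. Neither this probability nor the second term can be dropped, but recentering the folds eliminates both. We also find the exact worst-case tail probability as $K$ grows.

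## 1. Introduction

We study how much harm observational data can do when they are combined with a randomized experiment to estimate an average treatment effect (ATE). Yang et al. (2025) let the experiment decide, by cross-validation, how much weight an observational model should receive. Their main result (Theorem 6.2) bounds the squared error of this CVCI estimator by $C\log(1/\delta)/N$ with probability $1-\delta$, provided that
$$\sqrt N\ge CK\big(\log^{1.5}K+\log^{0.5}(1/\delta)\big).\tag{1}$$

That theorem also rests on their Assumption (OBS): the parameter space is bounded, and the observational loss is strongly convex with bounded second and third derivatives. The constant $C$ depends on all these bounds, including the radius of the parameter space, which limits the observational bias. The assumption excludes the lasso and the Huber loss. It also excludes the neural networks that the method is meant to accommodate.

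To see why more might be true, take the setting without covariates. Let $\hat\tau$ be the experimental mean, $\hat s$ its standard error estimated from the folds, and $\hat\tau+d$ the observational mean. In the proof of their Proposition 6.1, Yang et al. show that CVCI equals
$$\hat\tau+d\,\min\Big\{1,\frac{K\hat s^2}{(K-1)d^2+\hat s^2}\Big\}.$$
Whatever $d$ is, this differs from $\hat\tau$ by at most $\hat s$.

For a general loss there is no such formula. The fit can jump when the data move slightly, so good behavior on the training sets need not carry over to the refit on all the data. We use order in place of continuity. The fitted effect is always a nondecreasing function of the experimental estimate supplied to it, while training averages and held-out averages are oppositely ordered. These two facts are enough to control the refit.

The paper makes three contributions.

1. For estimators that are averages, we prove a deterministic bound with the optimal constant and no regularity condition on the observational loss (Theorem 4.1). It gives mean squared error (MSE) at most $8\sigma^2/N$ whenever the scores have finite variance $\sigma^2$, for every $K$ including leave-one-out.
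2. For the full class of experimental estimators treated by Yang et al., we remove (OBS) and weaken (1) to $N/K\gtrsim\log(K/\delta)$ (Theorem 4.3). We show that the two additional terms in the result are necessary (Proposition 4.5).
3. We determine the exact constant. As $K\to\infty$, the worst-case tail of the standardized error is that of $|\mathcal Z|+\sqrt2$, with $\mathcal Z$ standard normal (Theorem 4.6).

Proposition 4.7 extends the deterministic bound to vector-valued effects.

## 2. Identification

The experiment supplies i.i.d. observations $X_i=(Y_i,W_i,Z_i)$, $i\le N$, consisting of an outcome, a binary treatment and covariates. Assignment is unconfounded and satisfies overlap, which identifies
$$\tau^\star=\mathbb E[Y(1)-Y(0)].$$
For an index set $J$, let $\hat\tau(X_J)$ be an estimate of $\tau^\star$ computed from the units in $J$.

Nothing is assumed about the observational data. They may even depend on the experimental sample. This happens in the LaLonde analysis of Yang et al., where both datasets contain the same treated units.

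## 3. Cross-Validated Causal Inference

### 3.1. General setting

Split the experimental units into $K\ge2$ folds $B_1,\dots,B_K$ of equal size $n=N/K$. Denote the full, training and held-out estimates by
$$x_0=\hat\tau(X_{[N]}),\qquad x_k=\hat\tau(X_{-B_k}),\qquad y_k=\hat\tau(X_{B_k}).$$
We write $\operatorname{avg}$, or a bar, for an average over $k=1,\dots,K$.

An observational *model* consists of a set $\Theta$, a causal parameter $\beta:\Theta\to\mathbb R$ and a loss $L^{\rm obs}:\Theta\to\mathbb R$. All three may depend on both datasets. The model is *convex* if $\Theta$ and $L^{\rm obs}$ are convex and $\beta$ is affine. For a weight $\lambda$ and an input $x$, put
$$\hat\theta(\lambda;x)\in\arg\min_{\theta\in\Theta}\big\{(1-\lambda)(\beta(\theta)-x)^2+\lambda L^{\rm obs}(\theta)\big\},\qquad p_\lambda(x)=\beta(\hat\theta(\lambda;x)).\tag{2}$$
Let $\Lambda\subseteq[0,1]$ be any set of candidate weights containing $0$. The estimator of Yang et al. is computed as follows.

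**Step 1.** Choose $\hat\lambda\in\Lambda$ to minimize $\mathsf{CV}(\lambda)=\operatorname{avg}\,(y_k-p_\lambda(x_k))^2$.

**Step 2.** Report $\hat\beta=p_{\hat\lambda}(x_0)$.

Throughout, we ask only that this procedure be well defined.

**(FIT)** The minimizers above exist at the inputs $x_0,\dots,x_K$. Identical problems receive identical solutions, so that $p_1$ is constant. Weight zero returns its input: $p_0(x_k)=x_k$ for $0\le k\le K$.

The last condition holds whenever $\beta(\Theta)$ contains the inputs. It is also used in the proof of Yang et al. When we take probabilities or expectations, $\hat\beta$ is understood to be measurable.

### 3.2. Additive setting and recentering

Define the fold residuals and the fold-based standard error by
$$u_k=y_k-\bar y,\qquad \hat s^2=\frac1{K(K-1)}\sum_{k=1}^Ku_k^2 .$$
We call the experimental estimates *additive* if
$$y_k=x_0+u_k,\qquad x_k=x_0-\frac{u_k}{K-1}\qquad(1\le k\le K).\tag{3}$$
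This holds for any average of unit-level scores, such as inverse propensity scores or augmented scores that are computed once. It also holds for the difference in means when all folds contain the same number of treated units.

For any other estimator, one can replace $y_k$ and $x_k$ by the right-hand sides of (3) before Step 1. We call the result *recentered CVCI* and denote it by $\hat\beta^{\rm rc}$. In the additive case it coincides with $\hat\beta$.

## 4. Theory

### 4.1. A deterministic bound in finite samples

**Theorem 4.1.** *If the experimental estimates are additive, then for every $K\ge2$ and every model,*
$$|\hat\beta-x_0|\le(2\sqrt2-1)\,\hat s .$$
*For $K=2$ the constant cannot be lowered. For $K\ge3$ it can be replaced by $5/(2\sqrt2)$. The same upper bounds hold for $\hat\beta^{\rm rc}$ with any experimental estimator.*

The proof is in Section A.2. The right-hand side involves only the experiment, so risk bounds follow directly.

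**Corollary 4.2.** *Let $\hat\tau$ be an average of i.i.d. scores with mean $\tau^\star$ and variance $\sigma^2$. For every model and all $2\le K\le N$,*
$$\mathbb E(\hat\beta-\tau^\star)^2\le\frac{8\sigma^2}{N}.$$
*If the centered scores are sub-Gaussian with variance proxy $\nu^2$, then for $\delta\in(0,1/2)$, with probability at least $1-\delta$, all models satisfy $(\hat\beta-\tau^\star)^2\le C\nu^2\log(1/\delta)/N$. Here $C$ is an absolute constant.*

### 4.2. Robustness of CVCI

We now allow the general experimental estimators of Yang et al. The next condition is their Assumption (LinATE), with the constants merged and the bound on $|\tau^\star|$ omitted.

**(LinATE)** There are $M\ge1$ and a function $h$ with $\mathbb Eh(X_1)=0$ and $|h|\le M$ such that the following holds. For $\delta\in(0,1/2)$ and $|J|\ge M\log(1/\delta)$, with probability at least $1-\delta$,
$$|\hat\tau(X_J)-\tau^\star|\le M\sqrt{\frac{\log(1/\delta)}{|J|}},\qquad \Big|\hat\tau(X_J)-\tau^\star-\frac1{|J|}\sum_{j\in J}h(X_j)\Big|\le\frac{M\log(1/\delta)}{|J|}.$$

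Under this assumption we write $\sigma^2=\mathbb Eh(X_1)^2$.

**Theorem 4.3.** *Assume (LinATE). Let $\delta\in(0,1/2)$ and $\ell=\log(12K/\delta)$, and suppose $N/K\ge M\ell$. There are a constant $C$, polynomial in $M$ alone, and an event of probability at least $1-\delta$, determined by the experimental sample, on which the following hold.*

*(a) Every convex model satisfies*
$$(\hat\beta-\tau^\star)^2\le C\Big(\frac{\log(1/\delta)}N+\frac{K^2}{N^2}\Big).\tag{4}$$

*(b) If $\sigma>0$, then every model, convex or not, satisfies (4) outside one further event of probability at most*
$$\delta'=\Big(\frac{CK\ell^2}{\sigma^2N}\Big)^{(K-1)/2}.$$

*(c) Every model satisfies $(\hat\beta^{\rm rc}-\tau^\star)^2\le C\log(1/\delta)/N$.*

The proof is in Section A.4.

Part (a) already contains Theorem 6.2 of Yang et al., where we read $\Theta$ as convex, as their Taylor expansions require. Indeed, (1) with a large constant implies both $N/K\ge M\ell$ and $K^2\le N$. Smoothness, strong convexity and boundedness are no longer needed, and the constant does not depend on the observational data. The rate $\log(1/\delta)/N$ now holds up to $K\asymp\sqrt{N\log(1/\delta)}$, subject to the condition on the fold size. Parts (b) and (c) remove convexity as well.

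**Corollary 4.4.** *Assume (LinATE) and $|\beta(\theta)-\tau^\star|\le M$ on $\Theta$. Suppose either that the model is convex, or that $\sigma>0$ and $K\ge4$. If $N/K\ge C\log^2N$, then*
$$\mathbb E(\hat\beta-\tau^\star)^2\le C'\Big(\frac1N+\frac{K^2}{N^2}\Big).$$
*The constants depend only on $M$ and, in the second case, on $\sigma$.*

### 4.3. Lower bounds and the exact constant

In this subsection $\Lambda=[0,1]$. One estimator shows that both additional terms in Theorem 4.3 are needed.

**Proposition 4.5.** *Let $\tau^\star=0$, and let $h(X_i)$ be independent uniform signs with average $\bar H$. The estimator*
$$\hat\tau(X_J)=\frac1{|J|}\Big(1+\sum_{j\in J}h(X_j)\Big)$$
*satisfies (LinATE) with $M=4$ and $\sigma=1$, and has the following properties.*

*(a) Under a nonrandom quadratic loss, $\hat\beta\ge(K-1)/N-2|\bar H|$ for every sample.*

*(b) For $K\ge3$ and any $A\ge2$, there is a model with $\mathbb P(|\hat\beta|\ge A)\ge(K/(4N))^{(K-1)/2}$. If $n$ is even, there is a nonrandom model with $\mathbb P(|\hat\beta|\ge A)\ge(K/(2N))^{K/2}$.*

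By (a), the rate $1/N$ can fail as soon as $K/\sqrt N\to\infty$, even under (OBS). Thus $\sqrt N$ is the exact order of the largest safe number of folds. By (b), the probability $\delta'$ is sharp up to logarithmic factors for each fixed $K\ge3$.

For a growing number of folds, the unspecified constant can be replaced by an exact one.

**Theorem 4.6 (Exact worst-case tail).** *Fix the experimental distribution, with $0<\sigma<\infty$, and let $N,K\to\infty$. Suppose that either*

*(i) $\hat\tau$ is an average of i.i.d. scores with mean $\tau^\star$ and variance $\sigma^2$, or*

*(ii) (LinATE) holds and $K=o(\sqrt N)$.*

*Then, with $\mathcal Z$ standard normal, for every $r\ge0$,*
$$\sup_{\rm models}\mathbb P\big(\sqrt N\,|\hat\beta-\tau^\star|>r\sigma\big)\longrightarrow\mathbb P\big(|\mathcal Z|+\sqrt2>r\big).$$
*The limit is the same if the supremum is restricted to nonrandom models. In case (i), with the supremum over all models,*
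$$\sup_{\rm models}N\,\mathbb E(\hat\beta-\tau^\star)^2\longrightarrow\Big(3+\frac4{\sqrt\pi}\Big)\sigma^2 .$$

The proof is in Section A.7. In the limit, the best uniform bound on the squared error at level $1-\delta$ is therefore
$$\big(z_{1-\delta/2}+\sqrt2\big)^2\,\frac{\sigma^2}{N},$$
where $z_{1-\delta/2}$ is the normal quantile. At the 95% level, the worst observational model raises the margin of error from $1.96$ to $3.37$ standard errors.

### 4.4. Vector-valued effects

Let $\beta$ and $\hat\tau$ take values in $\mathbb R^d$, as for $d$ subgroup effects. Use squared Euclidean norms in (2), in $\mathsf{CV}$ and in $\hat s^2$.

**Proposition 4.7.** *Suppose the estimates are additive, and put*
$$R^2=\frac{2K-1}{K-1}\,\hat s^2,\qquad D=\min_{\|w\|=1}\operatorname{avg}|w^\top u_k| .$$
*If $D>0$, every model satisfies $\|\hat\beta-x_0\|\le R\max\{1,4R/D\}$. If $D=0$, no $u_k$ vanishes and $\Lambda=[0,1]$, then $\|\hat\beta-x_0\|$ is unbounded over models.*

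Since $K\le d$ forces $D=0$, a guarantee for arbitrary models needs more folds than causal parameters. For an average of i.i.d. scores with a fixed nonsingular covariance $\Sigma$, the bound equals $(1+o_P(1))\sqrt{2\operatorname{tr}(\Sigma)/N}$ as $K\to\infty$. Section A.8 has the proofs.

## 5. Related Work

The estimator, Assumption (LinATE) and the first robustness theorem for CVCI are due to Yang et al. (2025). We know of no earlier guarantee for the general estimator without (OBS). Their proof expands the minimizer in (2) to second order, which is where smoothness and curvature enter.

Choosing a shrinkage weight by cross-validation goes back to Stone (1974). Wilson, Kasy and Mackey (2020) bound the distance between refitted estimators at two tuning values in terms of their approximate leave-one-out scores. Their bounds allow nonsmooth penalties, but rely on curvature conditions that enter the constants.

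Staying within a fixed number of standard errors of an unbiased estimate is the limited translation principle of Efron and Morris (1971). Related soft-thresholding rules for combining two estimates are studied by Chen, Zhang and Ye (2021) and by Armstrong, Kline and Sun (2025). Oberst et al. (2022) prove an explicit MSE bound, valid for any bias, for a plug-in weighted average. These rules are explicit functions of two estimates and their variances. Theorem 4.1 shows that cross-validation enforces limited translation by itself, for an arbitrary optimization problem. We do not claim that CVCI has smaller worst-case risk than a rule designed to minimize that risk.

Several of our ingredients are classical. The map $p_\lambda$ is a proximal map. Such maps are monotone, and they are nonexpansive in the convex case (Moreau, 1965; Rockafellar and Wets, 1998). The negative dependence between training and held-out means is well known, usually as a source of bias (Austin, Pe'er and Korem, 2025). The number $\sqrt2$ is the familiar threshold for dropping one parameter under the criterion of Mallows (1973).

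## 6. Discussion

The robustness of CVCI does not depend on regularity of the observational model. The two failures in Proposition 4.5 both come from nonadditivity of the experimental estimator, and recentering removes them without any additional fitting.

Global optimization is not essential either. Our bounds for general models use only that $p_{\hat\lambda}$ is monotone on the inputs and that $\mathsf{CV}(\hat\lambda)\le\mathsf{CV}(0)$. For each $\lambda>0$ on a grid, one may run any optimizer on the $K+1$ problems, pool the outputs, and give each problem the best member of the pool. The proof of Lemma A.1 applies to the pool, so these bounds remain valid.

We have treated folds of equal size. Two constants remain open: the exact worst-case tail for fixed $K$, and the exact worst-case MSE when the model must be independent of the experiment.

## References

- Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*.
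- Austin, G. I., Pe'er, I. and Korem, T. (2025). Distributional bias compromises leave-one-out cross-validation. *Science Advances*.
- Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA* 66.
- Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15.
- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D. and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.
- Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.
- Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *JRSS B* 36.
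- Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: guarantees for model assessment and selection. arXiv:2003.00617.
- Yang, X., Lin, L., Athey, S., Jordan, M. I. and Imbens, G. W. (2025). Cross-validated causal inference: a modern method to combine experimental and observational data. arXiv:2511.00727.

# SUPPLEMENTARY MATERIAL

## A. Proofs in Section 4

### A.1. Preliminaries

By translation we take $\tau^\star=0$. Write $b_k=p_{\hat\lambda}(x_k)$ for $0\le k\le K$, so that $\hat\beta=b_0$. Put
$$S=\operatorname{avg}u_k^2=(K-1)\hat s^2,\qquad D=\operatorname{avg}|u_k|,\qquad G=-\operatorname{avg}u_kb_k .$$
Since $\bar u=0$, the quantity $G$ is unchanged when a constant is subtracted from all $b_k$, and
$$\mathsf{CV}(\hat\lambda)=S+\operatorname{avg}(b_k-\bar y)^2+2G.\tag{5}$$
The same identity holds at any other weight, with the corresponding fits.

The positive and negative parts of the $u_k$ each sum to $T=KD/2$. Hence
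$$\sum_ku_k^2\le2T^2 .\tag{6}$$

In all examples $\beta(\theta)=\theta$, $\Lambda=[0,1]$, and $\Theta$ is the whole space unless stated otherwise. For $\lambda<1$ we put $\omega=\lambda/(1-\lambda)$ and call $(b-x)^2+\omega L^{\rm obs}(b)$ the *cost* of $b$ at input $x$.

**Lemma A.1.** *For every model, $p_\lambda$ is nondecreasing on the inputs. For a convex model it is also $1$-Lipschitz.*

*Proof.* The map $p_1$ is constant, so let $\lambda<1$. Let $\theta,\theta'$ solve (2) at $x,x'$, with causal parameters $b,b'$. Compare each solution with the other and add the two inequalities. The observational losses cancel, leaving $(b-b')(x-x')\ge0$.

In the convex case, compare $\theta$ with $\theta+z(\theta'-\theta)$ and let $z\downarrow0$. This gives
$$2(1-\lambda)(b-x)(b'-b)+\lambda\{L^{\rm obs}(\theta')-L^{\rm obs}(\theta)\}\ge0 .$$
Adding the symmetric inequality yields $(b-b')^2\le(b-b')(x-x')$. ∎

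### A.2. Proof of Theorem 4.1

**Upper bound.** The statement is deterministic. By translation and reflection, take $x_0=0$ and $q=\hat\beta\ge0$. Let $m=K-1$ and $T_0=(\sum u_k^2/2)^{1/2}$. Then $y_k=u_k$ and $x_k=-u_k/m$, and $\mathsf{CV}(\hat\lambda)\le\mathsf{CV}(0)$ reads
$$\sum_k(b_k^2-2u_kb_k)\le\frac{2(2m+1)}{m^2}T_0^2.\tag{7}$$
If $T_0=0$, all $b_k$ equal $q$, and (7) gives $q=0$.

Otherwise let $P=\{k:u_k>0\}$ and $j=|P|$, so that $1\le j\le m$. Let $c$ be the mean of the $b_k$ over $P$. We apply Lemma A.1 on $P$ and on its complement.

- For $k\notin P$ we have $b_k\ge q$. These indices contribute at least $(K-j)q^2+2Tq$ to (7).
- On $P$, we have $b_k\le q$, and $b_k$ is a nonincreasing function of $u_k$. Chebyshev's sum inequality gives $\sum_Pu_kb_k\le Tc$. These indices therefore contribute at least $jc^2-2Tc\ge jc_+^2-2Tc_+$.

Now $0\le c_+\le q$, and $T\ge T_0$ by (6). The left side of (7) is thus at least
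$$q^2+mc_+^2+2T_0(q-c_+)\ \ge\ q^2+2T_0q-T_0^2/m .$$
With $f=mq/T_0$, we obtain
$$f^2+2mf\le5m+2,\qquad \frac q{\hat s}=f\sqrt{\frac{m+1}{2m}} .$$
For $m=1$ this gives $q/\hat s\le2\sqrt2-1$.

For $m\ge2$, let $f_0=\frac52\sqrt{m/(m+1)}$. Since $\sqrt{m/(m+1)}\ge2m/(2m+1)$,
$$f_0^2+2mf_0-5m\ge\frac{25m}{4(m+1)}-\frac{5m}{2m+1}.$$
The right side equals $13/6$ for $m=2$, and is at least $75/16-5/2>2$ for $m\ge3$. Hence $f\le f_0$, and $q/\hat s\le5/(2\sqrt2)<2\sqrt2-1$.

Recentering produces additive estimates with the same $x_0$ and $\hat s$. This proves the claim for $\hat\beta^{\rm rc}$.

**Sharpness.** Take $K=2$ and $(y_1,y_2)=(1,-1)$. Then $x_0=0$, $\hat s=1$, and
$$2\,\mathsf{CV}(\lambda)=(1-p_\lambda(-1))^2+(1+p_\lambda(1))^2 .$$
Fix $q\in(3/2,2\sqrt2-1)$. Set $L^{\rm obs}(1)=-4$, $L^{\rm obs}(q)=-4-q^2$, and $L^{\rm obs}=0$ elsewhere. Each fit is its input, $1$ or $q$. So $\mathsf{CV}$ takes finitely many values and has a minimizer.

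At input $-1$, the three costs are $0$, $4-4\omega$ and $(q+1)^2-\omega(4+q^2)$. The last equals $2q-3>0$ at $\omega=1$. Thus $p_\lambda(-1)=-1$ for $\omega<1$, and $p_\lambda(-1)=1$ for $\omega$ slightly above $1$. Comparing costs also gives $p_\lambda(1)\ge1$ for all $\lambda$, and $p_\lambda(0)=p_\lambda(1)=q$ for $\lambda\ge1/2$.

It follows that $2\,\mathsf{CV}\ge8$ for $\lambda<1/2$, whereas $2\,\mathsf{CV}=(1+q)^2<8$ just above $1/2$. Every minimizer therefore has $\hat\lambda\ge1/2$ and gives $\hat\beta=q$. ∎

### A.3. Proof of Corollary 4.2

We have $\mathbb Ex_0^2=\mathbb E\hat s^2=\sigma^2/N$. Theorem 4.1 and Minkowski's inequality give $(\mathbb E\hat\beta^2)^{1/2}\le2\sqrt2\,\sigma/\sqrt N$.

In the sub-Gaussian case, the variables $\xi_k=\sqrt n\,y_k/\nu$ are independent and satisfy $\mathbb Ee^{\xi_k^2/4}\le\sqrt2$. By Markov's inequality, $\sum\xi_k^2\le2K\log2+4\log(2/\delta)$ with probability at least $1-\delta/2$. Also $x_0^2\le2\nu^2\log(4/\delta)/N$ with probability at least $1-\delta/2$. Since $\hat s^2\le\nu^2\sum\xi_k^2/(N(K-1))$, Theorem 4.1 gives the claim. ∎

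### A.4. Proof of Theorem 4.3

Let $v_k=(K-1)(x_0-x_k)$, and define
$$\eta=\max\Big\{|x_0-\bar y|,\ \max_k|v_k-u_k|\Big\},\qquad \zeta^2=\operatorname{avg}(x_k-x_0)^2,$$
$$R^2=(\zeta+|x_0-\bar y|)^2+2\zeta\sqrt S .$$
The quantity $\eta$ vanishes exactly in the additive case, and then $R^2=\frac{2K-1}{K-1}\hat s^2$. By the triangle inequality,
$$\big|(K-1)\zeta-\sqrt S\big|\le\eta.\tag{8}$$
Let $H_k$ be the average of $h$ over $B_k$, and let $e_k=y_k-H_k$. Write $t=\log(1/\delta)$ and $\Delta=\sqrt{t/N}+K/N$.

The proof uses three lemmas. The first is deterministic.

**Lemma A.2.** *Every convex model satisfies $|\hat\beta-\bar y|\le3R$. If $D\ge8\eta$, every model satisfies $|\hat\beta-\bar y|\le8R$. If in addition $D\ge4R$, every model satisfies $|\hat\beta-\bar y|\le R$.*

**Lemma A.3.** *Under the conditions of Theorem 4.3, there is an event $\mathcal E$ of probability at least $1-\delta$ on which*
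$$\max_k|e_k|\le\frac{M\ell}n,\qquad\eta\le\frac{4M\ell}n,\qquad|\bar y-\bar H|+|x_0-\bar H|\le\frac{C(K+t)}N,$$
$$|x_0|+\hat s\le C\sqrt{t/N},\qquad|\bar y|+R\le C\Delta .$$

**Lemma A.4.** *If also $\sigma>0$, then $\mathbb P(\mathcal E\cap\{D<8\eta\})\le\delta'$.*

On $\mathcal E$, a convex model has $|\hat\beta|\le|\bar y|+3R\le C\Delta$. This is (a). On $\mathcal E\cap\{D\ge8\eta\}$, any model has $|\hat\beta|\le|\bar y|+8R\le C\Delta$. Together with Lemma A.4, this is (b). Finally, Theorem 4.1 gives $|\hat\beta^{\rm rc}|\le|x_0|+2\hat s\le C\sqrt{t/N}$ on $\mathcal E$. This is (c). ∎

#### A.4.1. Proof of Lemma A.2

Identity (5) at weight zero and the Cauchy–Schwarz inequality give $\mathsf{CV}(0)\le S+R^2$. With $z=|\bar b-\bar y|$, it follows that
$$z^2+2G\le R^2.\tag{9}$$
Put $d_k=b_k-b_0$.

**Convex models.** Lemma A.1 gives $|d_k|\le|x_k-x_0|$. Hence $2|G|\le2\zeta\sqrt S\le R^2$ and $|\bar b-b_0|\le\zeta\le R$. By (9), $|b_0-\bar y|\le(\sqrt2+1)R$.

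**General models.** Suppose $D\ge8\eta$. If $D=0$, then $\eta=R=G=0$ and all $b_k$ equal $b_0$. Then (9) gives $b_0=\bar y$.

Now let $D>0$, and put $P=\{k:v_k>0\}$. We have
$$\operatorname{avg}(v_k)_+\ge\operatorname{avg}(u_k)_+-\eta=D/2-\eta>0 .$$
So $P$ is nonempty, and the mean of $v_k$ over $P$ is at least $D/2-\eta$. By Lemma A.1, $|d_k|$ is a nondecreasing function of $|v_k|$ on $P$. Chebyshev's sum inequality therefore gives
$$\sum_P|v_k||d_k|\ge(D/2-\eta)\sum_P|d_k| .$$
The same argument applies on $\{k:v_k<0\}$, and $d_k=0$ when $v_k=0$.

Monotonicity also gives $v_kd_k\le0$, so $-u_kd_k\ge(|v_k|-\eta)|d_k|$. Combining these facts,
$$G\ge(D/2-2\eta)\operatorname{avg}|d_k|\ge\frac D4\,|\bar b-b_0|.\tag{10}$$
By (9) and (10), $z\le R$ and
$$|b_0-\bar y|\le z+\frac{2(R^2-z^2)}D\le z+(R-z)\frac{4R}D\le R\max\Big\{1,\frac{4R}D\Big\}.\tag{11}$$

It remains to show $R\le2D$. By (6), $S\le KD^2/2\le(K-1)D^2$. By (8), $\zeta\le9D/(8\sqrt{K-1})$. Since $|x_0-\bar y|\le D/8$, we get $R^2\le(5D/4)^2+9D^2/4<4D^2$. ∎

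#### A.4.2. Proof of Lemma A.3

Define the remainders of the full and training estimates by
$$e_0'=x_0-\bar H,\qquad e_k'=x_k-\frac{K\bar H-H_k}{K-1},$$
and put $V_k=\max\{ny_k^2/M^2,\ n|e_k|/M\}$. We take $\mathcal E$ to be the intersection of three events. Each fails with probability at most $\delta/4$.

1. Apply (LinATE) at level $e^{-\ell}$ to the folds, their complements and the full sample. Since $(2K+1)e^{-\ell}\le\delta/4$, we may assume that for all $k$,
$$V_k\le\ell,\qquad|e_k'|\le\frac{M\ell}{(K-1)n},\qquad|e_0'|\le\frac{M\ell}N .$$

2. By (LinATE), $\mathbb P(V_k>z)\le2e^{-z}$ for $0\le z\le\ell$. Hence $\mathbb Ee^{\min(V_k,\ell)/2}\le3$. The $V_k$ are independent, so we may assume
$$\sum_k\min(V_k,\ell)\le2K\log3+2\log(4/\delta).$$

3. Apply (LinATE) to the full sample at level $\delta/4$. Since $\log2<t\le N$, we may assume $|x_0|+|\bar H|\le C\sqrt{t/N}$ and $|e_0'|\le Ct/N$.

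The first event gives $|e_k|\le M\ell/n$. It also gives $\eta\le4M\ell/n$, because
$$v_k-u_k=(K-1)(e_0'-e_k')-(e_k-\bar e),\qquad x_0-\bar y=e_0'-\bar e .$$

The first two events give $\sum V_k\le C(K+t)$. Therefore
$$S\le\operatorname{avg}y_k^2\le\frac{C(K+t)}N,\qquad|\bar y-\bar H|=|\bar e|\le\frac{C(K+t)}N .$$
In particular $\hat s^2=S/(K-1)\le Ct/N$. Since $(K+t)/N\le\Delta$, the third event gives $|\bar y|+|x_0-\bar y|\le C\Delta$.

Finally, (8) gives $\zeta\le\sqrt S/(K-1)+8M\ell/N$. Using $\ell\le C(K+t)$ and $\ell^2\le Ct(K+t)$, we obtain
$$\zeta\le C\Delta,\qquad\zeta\sqrt S\le\hat s^2+C\sqrt{\frac tN}\,\frac{K+t}N\le C\Delta^2 .$$
Hence $R\le C\Delta$. ∎

#### A.4.3. Proof of Lemma A.4

Let $\epsilon=34M\ell/n$. On $\mathcal E\cap\{D<8\eta\}$,
$$\operatorname{avg}|H_k-\bar H|\le D+2\max_k|e_k|\le\epsilon .$$
Some index $j$ then has $|H_j-\bar H|\le\epsilon$, and so $\sum_{k\ne j}|H_k-H_j|\le2K\epsilon$. Take a union bound over $j$, condition on $H_j$, and apply Markov's inequality. The probability in question is at most
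$$Ke^{2K}\Big(\sup_a\mathbb Ee^{-|H_1-a|/\epsilon}\Big)^{K-1}.\tag{12}$$

By the Berry–Esseen theorem, the distribution function of $\sqrt nH_1/\sigma$ differs from the standard normal one by at most $\mathbb E|h|^3/(\sigma^3\sqrt n)\le M/(\sigma\sqrt n)$. Hence
$$\mathbb P(|H_1-a|\le z)\le\frac{z\sqrt n}\sigma+\frac{2M}{\sigma\sqrt n},$$
and therefore
$$\mathbb Ee^{-|H_1-a|/\epsilon}=\int_0^\infty e^{-z}\,\mathbb P(|H_1-a|\le z\epsilon)\,dz\le\frac{36M\ell}{\sigma\sqrt n}.$$
Substitute this in (12) and use $Ke^{2K}\le(2e^4)^{K-1}$. ∎

### A.5. Proof of Corollary 4.4

For $\delta\in[1/N,1/2)$ we have $\ell\le C\log N$, so Theorem 4.3 applies.

In the nonconvex case, $\delta'\le(C\log^2N/n)^{(K-1)/2}$. The condition on the fold size makes the base at most $e^{-2}$. If $K\ge1+\log N$, then $\delta'\le1/N$. If $4\le K<1+\log N$, then $\delta'\le(C\log^3N/N)^{3/2}\le C/N$.

In either case of the corollary, we thus have
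$$\mathbb P\Big(\hat\beta^2>C\Big(\frac tN+\frac{K^2}{N^2}\Big)\Big)\le e^{-t}+\frac CN\qquad(\log2<t\le\log N).$$
Integrate over $t$. The remaining tail has probability at most $C/N$, and it contributes at most $CM^2/N$ because $\hat\beta^2\le M^2$. ∎

### A.6. Proof of Proposition 4.5

The signs arise, for example, as the inverse propensity scores of a balanced experiment with $Y(1)=Y(0)=1/2$. The remainder in (LinATE) equals $1/|J|$, and Hoeffding's inequality verifies the assumption with $M=4$. Here
$$y_k=H_k+\frac1n,\qquad x_0=\bar H+\frac1N,\qquad x_k=\bar H-\frac{u_k}{K-1}+\frac1{N-n}.$$

**(a)** Take $\Theta=[-3,3]$ and $L^{\rm obs}(b)=(b-a)^2$ with $a=K/N$. Then $p_\lambda(x)=(1-\lambda)x+\lambda a$ and $\bar y=\bar H+a$. It follows that
$$G=\frac{(1-\hat\lambda)S}{K-1}\ge0,\qquad\mathsf{CV}(1)=S+\bar H^2 .$$
By (5), $|\bar b-\bar y|\le|\bar H|$, so $\bar b\ge a-2|\bar H|$. Also $|b_0-\bar b|\le|x_0-\bar x|\le1/N$. This proves (a).

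**(b)** Consider the event $H_1=\dots=H_K$. On it, all training estimates equal $x_1$ and all held-out estimates equal $y_1$. Since $K\ge3$, we have $x_0<x_1<y_1$. Let $x'=(x_0+x_1)/2$, and set
$$L^{\rm obs}(y_1)=-(y_1-x_1)^2,\qquad L^{\rm obs}(-A)=-(A+x')^2,\qquad L^{\rm obs}=0\ \text{elsewhere}.$$
Off this event, use any model.

For $\omega$ slightly above $1$, the only point with negative cost at input $x_1$ is $y_1$. Hence $\mathsf{CV}(\hat\lambda)=0$. This forces $p_{\hat\lambda}(x_1)=y_1$, and so $1\le\hat\omega<\infty$.

At input $x_0$ and any $\omega\ge1$, the cost of $-A$ is
$$(A+x_0)^2-\omega(A+x')^2<(1-\omega)(A+x')^2\le(1-\omega)(y_1-x_1)^2 .$$
The right side is nonpositive, and it is smaller than the cost of $y_1$. Therefore $\hat\beta=-A$.

Let $q_j=\binom nj2^{-n}$. By Jensen's inequality, the event has probability
$$\sum_jq_j^K\ge\Big(\sum_jq_j^2\Big)^{K-1}=\Big(\binom{2n}n4^{-n}\Big)^{K-1}\ge(4n)^{-(K-1)/2}.$$
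For even $n$, fix the loss that corresponds to $H_1=\dots=H_K=0$. This loss is nonrandom, and that event has probability $q_{n/2}^K\ge(2n)^{-K/2}$. ∎

### A.7. Proof of Theorem 4.6

We use the notation of Section A.4. In case (i), $h$ denotes the centered score.

**Limits of the fold statistics.** Let $\xi_k=\sqrt nH_k/\sigma$. As $n$ ranges over the positive integers, the variables $\xi_1^2$ are uniformly integrable. Indeed, they have mean one and converge in law to $\mathcal Z^2$. In particular $\inf_n\mathbb E|\xi_1|>0$.

The weak law of large numbers for uniformly integrable arrays gives, in probability,
$$\operatorname{avg}\xi_k^2\to1,\qquad\bar\xi\to0,\qquad\operatorname{avg}|\xi_k|-\mathbb E|\xi_1|\to0 .$$
Moreover, for every $\epsilon>0$,
$$\mathbb P\big(\max_k\xi_k^2>\epsilon K\big)\le\epsilon^{-1}\mathbb E\big[\xi_1^2\,1\{\xi_1^2>\epsilon K\}\big]\to0 .$$

In case (i), all remainders vanish. In case (ii), Lemma A.3 gives
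$$\max_k|e_k|+\eta=O_P\Big(\frac{\log K}n\Big)=o_P(n^{-1/2}),\qquad|\bar y-\bar H|+|x_0-\bar H|=O_P\Big(\frac KN\Big)=o_P(N^{-1/2}).$$
In both cases it follows that $\sqrt nD$ is bounded away from zero with probability tending to one, and that
$$nS\to\sigma^2\ \text{in probability},\qquad\max_k|u_k|=o_P\big(\sqrt{K/n}\big).\tag{13}$$
By (8) and the definition of $\eta$,
$$NR^2\to2\sigma^2\ \text{in probability},\qquad\rho:=\max_k|x_k-x_0|=o_P(N^{-1/2}).$$
Also, $\sqrt Nx_0/\sigma$ and $\sqrt N\bar y/\sigma$ converge in law to $\mathcal Z$.

**Upper bounds.** Since $N/n=K\to\infty$, the event $D\ge\max\{8\eta,4R\}$ has probability tending to one. On it, Lemma A.2 gives $|\hat\beta|\le|\bar y|+R$ for all models at once. The variable $\sqrt N(|\bar y|+R)/\sigma$ converges in law to $|\mathcal Z|+\sqrt2$. This proves the upper bound on the tail.

In case (i), let $U=|x_0|+R$ on that event and $U=|x_0|+2\hat s$ off it. By Theorem 4.1, $|\hat\beta|\le U$ for every model. Since $R\le2\hat s$ and $N\hat s^2\le2\sigma^2\operatorname{avg}\xi_k^2$, the variables $NU^2$ are uniformly integrable. Hence
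$$N\,\mathbb EU^2\to\sigma^2\,\mathbb E\big(|\mathcal Z|+\sqrt2\big)^2=\big(3+4/\sqrt\pi\big)\sigma^2 .$$

**Lower bounds.** For $a>0$, take the loss $L_a(b)=(a-|b|)_+$. For $\lambda<1$, with the convention $\operatorname{sign}(0)=1$,
$$p_\lambda(x)=\operatorname{sign}(x)\max\big\{|x|,\ \min(|x|+\omega/2,\ a)\big\}.$$
Set $p_1=a$. The criterion $\mathsf{CV}$ is continuous in $\omega$ and constant for $\omega\ge2a$, so it has a minimizer.

Fix $c\in(0,\sqrt2)$. We claim that, with probability tending to one,
$$|\hat\beta|\ge a-\rho\ \text{ under }L_a,\quad\text{for all }0<a\le|x_0|+c\sigma/\sqrt N.\tag{14}$$

With probability tending to one, $|x_0|>\rho$. Then all inputs have the same sign, say positive. Suppose $|\hat\beta|<a-\rho$. Then $\hat\lambda<1$ and $x_0+\hat\omega/2<a-\rho$, so $b_k=x_k+\hat\omega/2<a$ for every $k$. By (5),
$$\mathsf{CV}(\hat\lambda)-S\ge2G=\frac{2\operatorname{avg}u_kv_k}{K-1}\ge\frac{2(S-\eta\sqrt S)}{K-1}=(2+o_P(1))\frac{\sigma^2}N .$$
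At $\omega=2a$, however, all fits equal $a$. Since $0<a-x_0\le c\sigma/\sqrt N$, at that weight
$$\mathsf{CV}-S=(a-\bar y)^2\le(c^2+o_P(1))\frac{\sigma^2}N .$$
The $o_P(1)$ terms do not depend on $a$, and $c^2<2$. This contradicts the choice of $\hat\lambda$ and proves (14).

For the tail, fix $r'>r$ and use the nonrandom value $a=r'\sigma/\sqrt N$. By (14),
$$\liminf\mathbb P\big(\sqrt N|\hat\beta|>r\sigma\big)\ge\mathbb P(|\mathcal Z|+c\ge r').$$
Let $r'\downarrow r$ and $c\uparrow\sqrt2$.

For the MSE, use $a=|x_0|+c\sigma/\sqrt N$. By (14) and Fatou's lemma,
$$\liminf N\,\mathbb E\hat\beta^2\ge\sigma^2\,\mathbb E(|\mathcal Z|+c)^2 .$$
Let $c\uparrow\sqrt2$. ∎

### A.8. Proof of Proposition 4.7

Translate so that $x_0=\bar y=0$. Put $S=\operatorname{avg}\|u_k\|^2$ and $G=-\operatorname{avg}u_k^\top b_k$. As in (9),
$$\|\bar b\|^2+2G\le R^2 .$$

**Upper bound.** The first argument in Lemma A.1 gives $(b_k-b_j)^\top(u_k-u_j)\le0$ for $0\le j,k\le K$, where $u_0=0$. Averaging over $j\ge1$ shows that
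$$a_k:=(b_k-\bar b)^\top u_k\le G .$$
Since $\bar a=-G$, we get $G\ge0$ and $\operatorname{avg}(a_k)_-=\operatorname{avg}(a_k)_++G\le2G$.

The inequality with $j=0$ gives $(b_0-\bar b)^\top u_k\ge a_k$. The left sides average to zero, so
$$D\,\|b_0-\bar b\|\le\operatorname{avg}\big|(b_0-\bar b)^\top u_k\big|=2\operatorname{avg}\big((b_0-\bar b)^\top u_k\big)_-\le4G .$$
This is the analogue of (10), and the calculation (11) gives the bound.

For i.i.d. scores with covariance $\Sigma$, apply (13) to the coordinates and their pairwise sums. This gives $n\operatorname{avg}u_ku_k^\top\to\Sigma$ in probability and $\max_k\|u_k\|=o_P(\sqrt{K/n})$. Since
$$D\ge\frac{\lambda_{\min}(\operatorname{avg}u_ku_k^\top)}{\max_k\|u_k\|},$$
we have $\sqrt ND\to\infty$ and $NR^2\to2\operatorname{tr}\Sigma$ in probability. This proves the statement that follows the proposition.

**Converse.** If $D=0$, some unit vector $w$ is orthogonal to all $u_k$. For $A>0$, let $L^{\rm obs}(b)=\|b\|^2$, except that $L^{\rm obs}(Aw)=-A^2$.

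At an input $x\perp w$, the only candidates are $x/(1+\omega)$ and $Aw$. Their costs are $\omega\|x\|^2/(1+\omega)$ and $\|x\|^2+(1-\omega)A^2$. Break ties in favor of the first. Then the fit equals $Aw$ exactly when
$$A^2(\omega^2-1)>\|x\|^2 .$$
Define $\omega^*>1$ by $A^2(\omega^{*2}-1)=\min_{k\ge1}\|x_k\|^2$. On $[0,\omega^*]$,
$$\mathsf{CV}=S\Big(1+\frac1{(K-1)(1+\omega)}\Big)^2,$$
which is strictly decreasing. At all larger weights, $\mathsf{CV}\ge A^2/K$. For $A^2>K\,\mathsf{CV}(0)$, the unique minimizer is therefore $\omega^*$. Since $\omega^*>1$, the refit is $\hat\beta=Aw$, and $A$ can be taken arbitrarily large. ∎
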